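# A Proof of the Optimality of $\mu$P for Polynomial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperparameter transfer under the Maximal Update Parametrization ($\mu$P) is usually explained by a conjecture: no other parametrization has a better infinite-width limit. We prove this conjecture for networks of any depth with a polynomial activation, linear networks included, trained for any fixed number of SGD steps. The competing parametrization is arbitrary, and need not be stable or follow a power law. It cannot beat tuned $\mu$P by a fixed margin with probability tending to one, and if its limit is deterministic, then that limit is a limit of $\mu$P limits. The key result holds for all hyperparameter values at once: a finite network differs from its $\mu$P limit by at most the order of its seed-to-seed variation. We deduce that, up to exact symmetries, $\mu$P is the only power-law rule that transfers every configuration to within seed noise. We also show that $k$ hyperparameters can be tuned over an unbounded range, and then transferred, using $k+2$ seeds. Finally, we show that the conjecture is false for ReLU networks, and that optimality does not imply convergence of the optimal hyperparameters.

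## 1 Introduction

A large network is too expensive to tune directly, so its hyperparameters (HPs) are often tuned on a narrow proxy and then rescaled. The standard rescaling is $\mu$P [2, 3]. Hayou [1] proved that under $\mu$P the optimal learning rate of a deep linear network converges as the width grows. Wen et al. [6] obtained the rate of convergence for polynomial activations. Both results fix the parametrization, search a compact interval, and require the limiting loss to have a unique minimizer.

These results leave open why $\mu$P is the right scaling. A compact search range in $\mu$P coordinates already imposes the $\mu$P exponents, whereas a practitioner at a given width may try any values. The usual justification, developed in [2, 3, 4] and recalled in the introduction of [1], consists of three claims.

1. **Optimality.** No other parametrization reaches a lower loss in the limit.
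2. **Uniqueness.** No other parametrization transfers HPs in general.
3. **Convergence.** Because $\mu$P is optimal, the optimal HPs converge in $\mu$P coordinates.

We settle precise versions of all three for polynomial networks at a fixed training horizon. The first two are true. The third holds when the near-optimal $\mu$P configurations form a compact set, and it fails on an open set of datasets. Even then, a suitable tuning procedure transfers with vanishing regret. For ReLU, the first claim is already false.

Our starting point is the observation in [1] that a trained linear network is a polynomial in its learning rate. We use the other set of variables. The network is also a polynomial in finitely many statistics of its initialization, and the HPs only enter the coefficients. Inequalities for polynomials of bounded degree are insensitive to the size of the coefficients, so they apply to all parametrizations simultaneously.

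Section 2 gives the setup. Section 3 establishes optimality and its limits, and Section 4 treats uniqueness, tuning and convergence. Complete proofs are in the appendices.

### 1.1 Related work

**Infinite-width analysis.** Yang and Hu [2] classified the *stable* power-law parametrizations and showed that $\mu$P updates every layer maximally. Scalings outside that classification can also have meaningful limits [13, 14]. The effect of the output scale on seed variance was studied in [15]. Deep linear limits were described in [8] by the method of moments. Expansions over trees or diagrams are standard for wide networks [9] and for message passing [10, 11], and orthogonal decompositions of graph statistics were developed by Janson [12]. We use both ideas. The closest limit theorem is the central limit theorem for Tensor Programs in [6], which contains the Gaussian convergence in our Lemma 2. What we need in addition is that the full covariance is nonsingular. This is what gives uniformity over unbounded HPs.

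**Hyperparameter transfer.** Optimality and uniqueness are argued informally in [3, 4], while the experiments in [16] show transfer under other parametrizations too. Ghosh, Wu and Bietti [5] proved that transfer requires optimality, and assumed that $\mu$P transfers. Growing horizons have been analysed for models that are linear in their trained weights [6, 7]. To our knowledge, no earlier theorem compares $\mu$P with all parametrizations.

## 2 Setup and Definitions

We study the multi-layer perceptron
$$f(x)=V^\top\varphi\big(W_L\,\varphi(\cdots W_1\,\varphi(W_0x))\big),\qquad L\ge0,$$
with $W_0\in\mathbb R^{n\times d}$, $W_\ell\in\mathbb R^{n\times n}$ and $V\in\mathbb R^n$. Except in Theorem 3(b), $\varphi$ is a nonconstant polynomial.

A *task* consists of minibatches $\mathcal B_1,\dots,\mathcal B_T$ and an evaluation set $\{(x_i,y_i)\}_{i\le m}$. Step $t$ is a gradient step on the average of $\frac12(f(x)-y)^2$ over $\mathcal B_t$. The evaluation set may be the training set or a validation set. The weights start as independent centered Gaussians, and we name the HPs as follows.

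| Weights | Initial variance | Learning rate at step $t$ |
|---|---|---|
| $W_0$ | $\sigma_0^2$ | $n\,\eta_{0,t}$ |
| $W_\ell$, $1\le\ell\le L$ | $\sigma_\ell^2/n$ | $\eta_{\ell,t}$ |
| $V$ | $\sigma_{L+1}^2/n^2$ | $\eta_{L+1,t}/n$ |

Let $h=((\sigma_\ell),(\eta_{\ell,t}))$, which ranges over $\mathcal H=(0,\infty)^{L+2}\times[0,\infty)^{(L+2)T}$. At a fixed width the table is only a change of variables.

**Definition 1 (Parametrization).** A parametrization is any deterministic sequence $(h_n)$ in $\mathcal H$. The constant sequences are $\mu$P.

This includes all power laws. For example, the Standard Parametrization of [1] has $\sigma_{L+1}=\sqrt n$.

**Notation.** The *seed* is the array of standard Gaussians underlying the initialization. Let $F_n(h)\in\mathbb R^m$ be the vector of outputs on the evaluation set after $T$ steps, and set
$$R_n(h)=\|F_n(h)-y\|,\qquad \mathrm{sd}_n(h)=\big(\mathbb E\|F_n(h)-\mathbb EF_n(h)\|^2\big)^{1/2}.$$
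The loss is $R_n^2/2m$, and we call $\mathrm{sd}_n$ the *seed noise*. For fixed $h$, $F_n(h)$ converges in probability to a deterministic vector $F_\infty(h)$, the $\mu$P limit. We put $R_\infty=\|F_\infty-y\|$. Norms of vectors are Euclidean and norms of matrices are Frobenius.

### 2.1 What is an optimal parametrization?

A nonempty search space $H\subset\mathcal H$ specifies which HPs are free, tied or frozen. Define
$$R^*=\inf_{h\in H}R_\infty(h),\qquad \mathcal M=\overline{\{F_\infty(h):h\in H\}}.$$

**Definition 2 (Optimality).** $\mu$P is optimal on $H$ if there is no $\varepsilon>0$ and no parametrization $(h_n)$ in $H$ with $\mathbb P(R_n(h_n)\le R^*-\varepsilon)\to1$.

**Why limit theorems do not suffice.** They fix $h$ and let $n\to\infty$. Along another parametrization, a correction of size $1/n$ can be multiplied by an arbitrarily large monomial in $h_n$. It could then produce an order-one effect that no $\mu$P limit has. Section 3.3 shows that such effects exist. We will prove that for polynomial activations they always come with comparable randomness.

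## 3 Optimality of $\mu$P: Full Characterization of Deterministic Limits

### 3.1 A bound for all hyperparameters

**Intuitive analysis.** Suppose the output were a polynomial $P_h(S)$ of a single statistic $S=\bar S+Y/\sqrt n$, with $Y$ standard Gaussian. Then
$$F_n-F_\infty=c_1Y+\dots+c_DY^D,$$
where the $c_j$ depend on $(h,n)$ and may be arbitrarily large. There is no constant term. On polynomials without constant term, the standard deviation is a norm, and all norms on this finite-dimensional space are equivalent. So the seed noise controls every $c_j$. With several statistics, the argument works provided that no linear combination of them has degenerate fluctuations.

**Results.** The next two lemmas provide such statistics.

**Lemma 1 (Finitely many statistics).** There are integers $D,M$ and, at each width, a function $S^{(n)}\in\mathbb R^M$ of the seed, all determined by $(L,T,d,\deg\varphi)$, with the following property. For every task and every $h$,
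$$F_n(h)=P_h(S^{(n)}),$$
where $P_h$ is a polynomial map of degree at most $D$. Its coefficients are polynomials in $h$ and do not depend on $n$.

**Lemma 2 (Nondegenerate fluctuations).** There is $\bar S\in\mathbb R^M$ such that $Y_n=\sqrt n\,(S^{(n)}-\bar S)$ converges in law, together with all its moments, to a centered Gaussian vector $Y$ with positive definite covariance.

In particular, $F_\infty(h)=P_h(\bar S)$.

> **Theorem 1 (Seed noise controls the distance to $\mu$P).** There are an integer $n_0$ and functions $Z_N\ge0$ of the width-$N$ seed, determined by $(L,T,d,\deg\varphi)$, such that for every task, every $h\in\mathcal H$ and all $N\ge n\ge n_0$,
> $$\|F_N(h)-F_\infty(h)\|\le Z_N\sqrt{\frac nN}\;\mathrm{sd}_n(h).\tag{1}$$
> Moreover, $\sup_N\mathbb EZ_N^p<\infty$ for every $p\geq 1$, and $\liminf_N\mathbb P(Z_N<\varepsilon)>0$ for every $\varepsilon>0$.

The variable $Z_N$ does not depend on the HPs, the data, the batch sizes or $m$. With $N=n$, the theorem says that a network which is reproducible across seeds is already close to its $\mu$P limit. For $N>n$, it says that widening by $\mu$P reduces this bound by the factor $\sqrt{n/N}$, whatever the configuration.

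### 3.2 No parametrization beats $\mu$P

> **Theorem 2 (Optimality).** Fix any task and any search space $H$.
>
> 1. If $h_n\in H$ and $F_n(h_n)$ converges in law, then the support of the limit intersects $\mathcal M$. The deterministic limits of parametrizations in $H$ are exactly the points of $\mathcal M$.
> 2. For every $\varepsilon>0$,
> $$\liminf_{n\to\infty}\ \inf_{h\in H}\ \mathbb P\big(R_n(h)>R^*-\varepsilon\big)>0.$$
>
> In particular, $\mu$P is optimal on $H$.

Nothing is assumed about the hidden layers or the intermediate steps. Activations and outputs may blow up during training and cancel later.

The proof distinguishes two cases. If the seed noise is large, the loss is large with constant probability. If it is bounded, then a positive fraction of seeds have small $Z_n$, and these reproduce a $\mu$P limit.

### 3.3 Failure for average loss and for ReLU

The next result shows that neither "probability tending to one" nor the polynomial assumption can be dropped.

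> **Theorem 3 (Sharpness).** Let $L=0$, $d=2$ and $H=\mathcal H$. In both parts, the evaluation set is the training set.
>
> (a) For $\varphi(z)=z$ and $T=2$, there is a task with the following property. For every $\delta>0$, some parametrization has $R_n(h_n)$ converging in law to a variable $R$ with $\mathbb P(R<R^*)\ge1-\delta$ and $\mathbb ER^2<(R^*)^2$.
>
> (b) For $\varphi=\mathrm{ReLU}$ and $T=3$, there is a task on which every $\mu$P limit has loss at least $1/20$, while a power-law parametrization has a deterministic limit with zero loss.

Both examples start with a sample whose label is zero. The $\mu$P limit already fits this sample and learns nothing from it. A finite network has a small random residual, which a large learning rate amplifies. In the linear case the size of the effect remains random. With ReLU, the effect is to switch off a set of neurons, and this set does not depend on the residual.

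## 4 Hyperparameter Transfer over any Search Range

### 4.1 Uniqueness of $\mu$P

A *transfer rule* is a vector $\kappa$ with one real exponent for each coordinate of $h$. It sends the configuration $h$ at width $n$ to the coordinatewise product $h\cdot(N/n)^\kappa$ at width $N$. The rule $\kappa=0$ is $\mu$P.

We call $\kappa$ *faithful* if there are $C$ and $n_0$ such that, for all tasks, all $h\in\mathcal H$ and all $N\ge n\ge n_0$,
$$\big\|F_N\big(h\cdot(N/n)^\kappa\big)-\mathbb EF_n(h)\big\|_{\mathbb L_2}\le C\,\mathrm{sd}_n(h).$$
Under a faithful rule, changing the width has no more effect than changing the seed, up to a constant. We call $\kappa$ a *symmetry* if $F_n(h\cdot r^\kappa)=F_n(h)$ for all $r>0$, all $n$ and $h$, all seeds and all tasks.

> **Theorem 4 (Uniqueness).** Let $T\ge2$. A transfer rule is faithful if and only if it is a symmetry, that is, if and only if it produces exactly the same trained functions as $\mu$P. If $\varphi$ is not a monomial, the only faithful rule is $\kappa=0$.

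### 4.2 Tuning with $k+2$ seeds

The seed noise can be estimated on the proxy, but the estimate must remain valid after optimizing over $h$. The number of seeds needed for this depends only on the number of tuned HPs.

Let $H$ be a semialgebraic set of dimension $k$, for instance the set obtained by letting $k$ HPs range over $(0,\infty)$. Let $F_n^{(0)},\dots,F_n^{(k+1)}$ be the outputs from $k+2$ independent seeds, and define
$$\Delta_n(h)=\max_{1\le j\le k+1}\|F_n^{(j)}(h)-F_n^{(0)}(h)\|,\qquad J_n(h)=\|F_n^{(0)}(h)-y\|+\lambda_n\Delta_n(h).$$
Here $\lambda_n\to\infty$ and $\lambda_n=o(\sqrt n)$, for example $\lambda_n=\log n$. Let $\hat h_n\in H$ be any measurable choice with $J_n(\hat h_n)\le\inf_HJ_n+n^{-1/2}$.

> **Theorem 5 (Global transfer).** Fix a task and any target widths $N=N_n\in[n,\infty]$.
>
> 1. There is $\Xi_n=O_{\mathbb P}(1)$ such that $\|F_N(h)-F_n^{(0)}(h)\|\le\Xi_n\Delta_n(h)$ for all $h\in H$ simultaneously.
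> 2. $R_N(\hat h_n)\to R^*$ in probability. If $R^*$ is attained in $H$, the error is $O_{\mathbb P}(\lambda_n/\sqrt n)$.
> 3. If $\{h\in H:R_\infty(h)\le R^*+\delta\}$ is compact for some $\delta>0$, then the distance from $\hat h_n$ to $\operatorname{argmin}_HR_\infty$ tends to zero in probability.

Parts 1 and 2 need no compact range, and the minimizer need not be unique or even exist. By Theorem 2, no parametrization can reliably improve on the transferred loss. For a single learning rate, three seeds suffice.

The proof is a dimension count. For the seeds to agree by accident, $k+1$ equations must hold, and the tuner has only $k$ degrees of freedom.

### 4.3 Do the optimal hyperparameters converge?

We now tune a learning rate $\eta$ and the output scale $\sigma=\sigma_{L+1}$ jointly over $(0,\infty)^2$. This search range is the same in every parametrization, so the exponents are selected by the tuning alone.

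> **Theorem 6 (Tuning may or may not select $\mu$P).** Use full-batch gradient descent and the training loss.
>
> (a) Consider the linear network of [1] with any $L\ge2$ and $T=2$. Thus $\sigma_0=d^{-1/2}$, $\sigma_1=\dots=\sigma_L=1$, the weights $W_0$ and $V$ are frozen, and all other learning rates equal $\eta$. Let $d,m\ge2$. For Lebesgue-almost every dataset, $(\hat\eta_n,\hat\sigma_n)$ lies in a fixed compact subset of $(0,\infty)^2$ with probability tending to one.
>
> (b) Let $\varphi(z)=z^3$, $L=0$, $T=1$, $d=m=2$ and $\sigma_0=1$. Freeze $V$ and put $\eta=\eta_{0,1}$. On a nonempty open set of datasets, $\hat\eta_n\to0$ and $\hat\sigma_n\to\infty$ in probability.

In (a), tuning gives a learning rate $\Theta(1)$ and an output variance $\Theta(n^{-2})$, so it recovers the $\mu$P exponents. The reason is that feature learning lets two equal gradient steps reproduce two steps of conjugate gradient. In (b), feature learning hurts, and $R^*$ is approached only in the kernel regime. There $\mu$P is still optimal, but the tuned learning rate vanishes with the width.

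## 5 Discussion and Limitations

For polynomial networks, $\mu$P is characterized by a property that makes no reference to stability or feature learning: it preserves every reproducible configuration as the width grows. Optimality and global transfer come from the same bound.

The horizon is fixed throughout. The constants depend on $(L,T,d,\deg\varphi)$, and those in Theorem 5 also on the task and on $H$. We have not estimated them, so the results are asymptotic and do not address the growing horizons of [6, 7]. Adam and non-polynomial losses are not covered. The ReLU counterexample uses an unstable parametrization and a label that is exactly zero. Whether $\mu$P is optimal for ReLU on almost every dataset remains open, as does Theorem 6(a) for $T\ge3$.

## A Proofs for Section 3

Write the seed as vectors $\theta_1,\dots,\theta_n\in\mathbb R^{d+1}$ and matrices $G_1,\dots,G_L\in\mathbb R^{n\times n}$, all with independent standard Gaussian entries. Put $X_\ell=G_\ell/\sqrt n$ and $v=nV$. At initialization, $W_\ell=\sigma_\ell X_\ell$, row $i$ of $W_0$ is $\sigma_0(\theta_{i,1},\dots,\theta_{i,d})$, and $v_i=\sigma_{L+1}\theta_{i,d+1}$.

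A *tree* $\tau$ will mean a finite tree $(U,E)$ in which each edge $e$ has an orientation and a label $\ell(e)\in\{1,\dots,L\}$, and each vertex $u$ has a multi-index $\alpha_u\in\mathbb N_0^{d+1}$. Its degree is $\deg\tau=|E|+\sum_u|\alpha_u|$. Define
$$S_\tau=\frac1n\sum_{i:U\to[n]}\ \prod_{e=(u,u')\in E}(X_{\ell(e)})_{i_ui_{u'}}\prod_{u\in U}\theta_{i_u}^{\alpha_u}.\tag{2}$$
The tree of degree zero has $S_\tau=1$.

### A.1 Proof of Lemma 1

For a rooted tree, let $s_\tau\in\mathbb R^n$ be the vector whose $j$-th coordinate is the sum in (2), without the factor $1/n$, over the maps that send the root to $j$. Call a scalar *admissible* if it is a polynomial in the $S_\tau$ whose coefficients are polynomials in $h$, independent of $n$. Call a vector admissible if it is a linear combination of the $s_\tau$ with admissible coefficients.

Admissibility is preserved by sums, by multiplication by admissible scalars, and by the following three operations:

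- coordinatewise products, which glue two trees at their roots;
- multiplication by $X_\ell$ or $X_\ell^\top$, which attaches a new root;
- averaging over coordinates, which turns $s_\tau$ into $S_\tau$.

The forward pass is $z^0=W_0x$, $a^\ell=\varphi(z^\ell)$, $z^\ell=W_\ell a^{\ell-1}$ and $f=v^\top a^L/n$. The backward pass is $b^L=v\odot\varphi'(z^L)$ and $b^{\ell-1}=\varphi'(z^{\ell-1})\odot W_\ell^\top b^\ell$. With $\chi=f(x)-y$, the increments of $W_0$, $W_\ell$ and $v$ are the minibatch averages of
$$-\eta_{0,t}\,\chi\,b^0x^\top,\qquad-\eta_{\ell,t}\,\chi\,b^\ell(a^{\ell-1})^\top/n,\qquad-\eta_{L+1,t}\,\chi\,a^L.$$
Hence applying a trained $W_\ell$ or $W_\ell^\top$ to an admissible vector uses only the listed operations. By induction, all vectors and outputs are admissible.

The total degree of a term is additive under products and increases by one under multiplication by $X_\ell$ or $X_\ell^\top$. Sums do not increase it. It is therefore bounded by some $D=D(L,T,\deg\varphi)$. Let $S^{(n)}$ list the $S_\tau$ over the finitely many isomorphism classes with $1\le\deg\tau\le D$. ∎

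### A.2 Proof of Lemma 2

**Gaussian limit.** Let $\tau_1,\dots,\tau_r$ have $e$ edges in total. By multilinearity, the joint cumulant of $S_{\tau_1},\dots,S_{\tau_r}$ equals $n^{-r-e/2}$ times a sum, over labelings of all the vertices, of joint cumulants of $r$ monomials in standard Gaussians. Each summand depends only on the partition $\pi$ of the vertices into classes of equal labels. There are $(n)_{|\pi|}=n(n-1)\cdots(n-|\pi|+1)$ labelings with this partition.

Merge the vertices in each class. If the resulting graph is disconnected, the monomials split into two independent families, and the cumulant vanishes. It also vanishes if some matrix entry occurs an odd number of times in total, as one sees by changing the sign of that entry. In the remaining cases, $e$ is even and the graph is connected with at most $e/2$ distinct edges. Hence $|\pi|\le e/2+1$.

The cumulant is therefore $n^{1-r}$ times a polynomial in $1/n$. The case $r=1$ gives $\mathbb ES^{(n)}=\bar S+O(1/n)$ for some $\bar S$. So the mean of $Y_n$ tends to zero, its covariance converges, and its cumulants of order $r\ge3$ are $O(n^{1-r/2})$. This proves convergence to a Gaussian, with all moments.

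**Nondegeneracy.** Let $\mathrm{He}_\alpha$ denote the multivariate monic Hermite polynomials. For $\deg\tau\ge1$, set
$$Q_\tau=n^{-|U|/2}\sum_{i\text{ injective}}\ \prod_{e=(u,u')}(G_{\ell(e)})_{i_ui_{u'}}\prod_u\mathrm{He}_{\alpha_u}(\theta_{i_u}).$$
The matrix entries in each summand are distinct. Each summand is therefore a Hermite polynomial of the seed, of total degree $\deg\tau$. For a standard Gaussian vector $g$ and $|\beta|\le|\gamma|$, we have
$$\mathbb E[g^\beta\,\mathrm{He}_\gamma(g)]=\mathbb E[\mathrm{He}_\beta(g)\,\mathrm{He}_\gamma(g)]=\gamma!\,\mathbf 1_{\beta=\gamma}.\tag{3}$$

Suppose a labeling of a tree $\tau'$ gives the same monomial as an injective labeling of $\tau$. Then $\tau'$ has $|E|$ edges, and hence $|U|$ vertices. The monomial involves $|U|$ distinct labels, so the labeling of $\tau'$ is injective too. Matching the labels gives an isomorphism from $\tau'$ to $\tau$.

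Put $c_\tau=|\mathrm{Aut}(\tau)|\prod_u\alpha_u!$. By (3) and $|E|=|U|-1$, whenever $\deg\tau'\le\deg\tau$,
$$\mathbb EQ_\tau=0,\qquad\mathbb EQ_\tau^2=c_\tau\frac{(n)_{|U|}}{n^{|U|}},\qquad\sqrt n\,\mathbb E[S_{\tau'}Q_\tau]=\mathbf 1_{\tau'\cong\tau}\;c_\tau\frac{(n)_{|U|}}{n^{|U|}}.$$
Given a nonzero $a\in\mathbb R^M$, choose $\tau$ of maximal degree with $a_\tau\ne0$. Cauchy–Schwarz gives
$$\mathrm{Var}(a^\top Y_n)\ge\frac{(\mathbb E[a^\top Y_n\,Q_\tau])^2}{\mathbb EQ_\tau^2}\longrightarrow a_\tau^2c_\tau>0.\qquad∎$$

### A.3 Proof of Theorem 1

Let $\psi(z)$ be the vector of all monomials $z^\beta$ on $\mathbb R^M$ with $1\le|\beta|\le D$. Expanding $P_h$ at $\bar S$ gives the exact identity
$$F_n(h)-F_\infty(h)=C_n(h)\,\psi(Y_n),\tag{4}$$
where column $\beta$ of the matrix $C_n(h)$ is $n^{-|\beta|/2}\,\partial^\beta P_h(\bar S)/\beta!$. Since $|\beta|\ge1$,
$$\|C_N(h)\|\le\sqrt{n/N}\,\|C_n(h)\|\qquad(N\ge n).\tag{5}$$

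By Lemma 2, $Y$ has a positive density, so no nonconstant polynomial of $Y$ is almost surely constant. Thus $\mathrm{Cov}\,\psi(Y)$ is positive definite. By convergence of moments, there are $c>0$ and $n_0$ with $\mathrm{Cov}\,\psi(Y_n)\succeq c^2I$ for $n\ge n_0$. For such $n$,
$$\mathrm{sd}_n(h)^2=\operatorname{Tr}\big(C_n(h)\,\mathrm{Cov}\,\psi(Y_n)\,C_n(h)^\top\big)\ge c^2\|C_n(h)\|^2.$$
Together with (4) at width $N$ and (5), this gives (1) with $Z_N=\|\psi(Y_N)\|/c$.

The moment bounds follow from Lemma 2. Finally, $\psi(0)=0$, so
$$\liminf_N\mathbb P(Z_N<\varepsilon)\ge\mathbb P(\|\psi(Y)\|<c\varepsilon)>0.\qquad∎$$

### A.4 Proof of Theorem 2

By (1) with $N=n$, we have $\|F_n-\mathbb EF_n\|_{\mathbb L_4}\le2\|Z_n\|_{\mathbb L_4}\mathrm{sd}_n$. Hence $\|F_n-u\|_{\mathbb L_4}\le C\|F_n-u\|_{\mathbb L_2}$ for every deterministic $u$, with $C$ independent of $u$, $h$ and $n\ge n_0$. The Paley–Zygmund inequality gives a constant $c_0>0$ such that
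$$\mathbb P\Big(\|F_n(h)-u\|\ge\tfrac12\|F_n(h)-u\|_{\mathbb L_2}\Big)\ge c_0.\tag{6}$$

*Part 1.* Let $F_n(h_n)$ converge in law to $F$. Tightness and (6) with $u=0$ show that this sequence is bounded in $\mathbb L_2$. So $\mathrm{sd}_n(h_n)\le K$ for some $K>0$, and $F_\infty(h_n)$ is bounded by (1). Along a subsequence, $F_\infty(h_n)\to u\in\mathcal M$. By (1) and the portmanteau theorem for closed sets,
$$\mathbb P(\|F-u\|\le2\varepsilon)\ge\liminf_n\mathbb P(Z_n<\varepsilon/K)>0$$
for every $\varepsilon>0$. Thus $u$ lies in the support of $F$, and $F=u$ if $F$ is deterministic.

Conversely, let $F_\infty(h^{(j)})\to u$ with $h^{(j)}\in H$. Take $h_n=h^{(j(n))}$ with $j(n)\to\infty$ sufficiently slowly. Then $F_n(h_n)\to u$ in $\mathbb L_2$.

*Part 2.* We may assume $R^*>0$. If $\mathrm{sd}_n(h)\ge2R^*$, then (6) with $u=y$ gives $\mathbb P(R_n(h)\ge R^*)\ge c_0$. Otherwise, on the event $Z_n<\varepsilon/(2R^*)$, inequality (1) gives
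$$R_n(h)>R_\infty(h)-\varepsilon\ge R^*-\varepsilon.$$
This event does not depend on $h$, and its probability has a positive lower limit. ∎

### A.5 Proof of Theorem 3

Let $w_j$ be the rows of $W_0$, and let $g_j=\theta_{j,3}$, so that $v_j=\sigma_1g_j$ initially.

**(a)** Take $\mathcal B_1=\{(e_2,0)\}$ and $\mathcal B_2=\{(2e_1,1),(e_2,1)\}$. The network is $f(x)=\omega^\top x$ with $\omega=W_0^\top v/n$, and
$$R^2=(2\omega_1-1)^2+\omega_2^2+(\omega_2-1)^2.$$

For fixed $h$, the first residual is $O_{\mathbb P}(n^{-1/2})$, so the first step has no effect in the limit. The second step gives $\omega\to c\,(2,1)$ with $2c=\eta_{0,2}\sigma_1^2+\eta_{1,2}\sigma_0^2$. Hence $R_\infty^2=18c^2-10c+2$, and $(R^*)^2=11/18$ is attained at $c=5/18$.

Now take $\sigma_0=1$, $\sigma_1=1/n$, $\eta_{0,1}=\lambda n^{5/2}$ and $\eta_{1,2}=5/9$, where $\lambda>0$. Set the other learning rates to zero. The first residual is $n^{-3/2}\xi_n$, where $\xi_n$ converges in law to $\xi\sim\mathcal N(0,1)$. The first step adds $-\lambda\xi_ng_je_2$ to $w_j$. After it, $\omega=o_{\mathbb P}(1)$, and $W_0^\top W_0/n$ converges in law to $\mathrm{diag}(1,1+u)$ with $u=\lambda^2\xi^2$.

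After the second step, $\omega$ converges in law to $\frac5{18}(2,1+u)$, which gives
$$R^2=\frac{11}{18}+\frac{25}{162}\,u\Big(u-\frac85\Big).$$
As $\lambda\to0$, we have $\mathbb P(0<u<8/5)\to1$. Also, $\mathbb E[u(u-8/5)]=3\lambda^4-8\lambda^2/5$ is negative for small $\lambda$.

**(b)** Let $\bar x=e_1+e_2$. Take $\mathcal B_1=\mathcal B_2=\{(\bar x,0)\}$ and $\mathcal B_3=\{(e_1,1)\}$, and evaluate on these two samples.

*The $\mu$P limits.* Fix $h$. The first two residuals are $O_{\mathbb P}(n^{-1/2})$, so the first two steps move neuron $j$ by $O_{\mathbb P}(n^{-1/2})\|\theta_j\|$, uniformly in $j$. The neurons for which $w_{j,1}$ changes sign contribute $o_{\mathbb P}(1)$ to $\frac1n\sum_j\|\theta_j\|^2$. Hence only the third step affects the limit.

Let $w\sim\mathcal N(0,\sigma_0^2I)$ and $g\sim\mathcal N(0,1)$ be independent, and put $\alpha=\eta_{0,3}\sigma_1$. The third step maps the neuron $(w,\sigma_1g)$ to
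$$\big(w+\alpha g\mathbf 1_{w_1>0}\,e_1,\ \ \sigma_1g+\eta_{1,3}w_1^+\big).$$
The law of large numbers and Gaussian integration by parts in $g$ give, for $x\in\{e_1,\bar x\}$,
$$f_\infty(x)=\sigma_1\alpha\,\mathbb P\big(w_1>0,\ w^\top x+\alpha g>0\big)+\eta_{1,3}\,\mathbb E\big[w_1^+(w^\top x+\alpha g)^+\big].$$
The probability is at most $1/2$ at $e_1$. It is at least $1/4$ at $\bar x$, because $w_2+\alpha g$ is symmetric and independent of $w_1$. By Jensen's inequality in $w_2$, the expectation at $\bar x$ is at least its value at $e_1$. Therefore $f_\infty(\bar x)\ge f_\infty(e_1)/2\ge0$, and
$$R_\infty^2\ge\min_c\{c^2/4+(1-c)^2\}=1/5.$$
The loss is at least $1/20$.

*A better parametrization.* Take $\sigma_0=\sigma_1=1$, $\eta_{0,1}=\eta_{0,2}=n^2$ and $\eta_{1,3}=1/\gamma$, where
$$\gamma=\mathbb E\big[\mathbf 1_{w^\top\bar x<0}(w_1^+)^2\big]>0.$$
Set the other learning rates to zero. Let $A=\{j:w_j^\top\bar x>0\}$ at initialization. Neurons outside $A$ do not move during the first two steps.

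The first residual is $n^{-1/2}\xi_n$, with $\xi_n$ asymptotically standard Gaussian. Put $\rho=n^{3/2}|\xi_n|$ and $\tilde g_j=-\mathrm{sign}(\xi_n)g_j$. With probability tending to one,
$$\rho\min_j|g_j|\ge n^{1/4}>\max_j\|w_j\|,\qquad\frac1n\sum_{j\in A,\ \tilde g_j>0}g_j^2\ge\frac18.$$
Indeed, $\min_j|g_j|$ is of order $1/n$, and the last average tends to $1/4$ for either sign of $\xi_n$. We work on this event.

The first step adds $\rho\tilde g_j\bar x$ to $w_j$ for $j\in A$. If $\tilde g_j<0$, the neuron becomes inactive on both inputs. The second residual is then $-\mathrm{sign}(\xi_n)\rho'$, where
$$\rho'=\frac1n\sum_{j\in A,\ \tilde g_j>0}\tilde g_j\,(w_j^\top\bar x+2\rho\tilde g_j)\ge\rho/4.$$
The second step adds $-n^2\rho'\tilde g_j\bar x$ to the remaining neurons of $A$. Since $\rho-n^2\rho'\le-\rho$ for $n\geq3$, these also become inactive on both inputs.

Now every neuron is inactive on $\bar x$, so $f(\bar x)=0$ before and after the third step. Before that step, $f(e_1)=\frac1n\sum_{j\notin A}g_jw_{j,1}^+\to0$. After it, $f(e_1)\to\eta_{1,3}\gamma=1$. ∎

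## B Proofs for Section 4

### B.1 Proof of Theorem 4

Applying (1) at widths $N$ and $n$ gives
$$\|F_N(h)-\mathbb EF_n(h)\|_{\mathbb L_2}\le2\sup_j\|Z_j\|_{\mathbb L_2}\,\mathrm{sd}_n(h).$$
So $\mu$P is faithful, and hence so is every symmetry.

Conversely, let $\kappa$ be faithful. Fix $h$, take $N=2n$ and let $n\to\infty$. This gives $F_\infty(h\cdot2^\kappa)=F_\infty(h)$. Since $F_\infty$ is a polynomial, each of its monomials $h^\beta$ satisfies $\beta^\top\kappa=0$. Therefore
$$F_\infty(h\cdot r^\kappa)=F_\infty(h)\qquad\text{for all }r>0.\tag{7}$$

Use a single sample $(x,1)$ with $\|x\|=1$ for all batches and for evaluation. For $g\sim\mathcal N(0,1)$, put $A(q)=\mathbb E\varphi(\sqrt qg)^2$ and $B(q)=\mathbb E\varphi'(\sqrt qg)^2$. Both are polynomials that are positive on $(0,\infty)$. The initial preactivation variances are $q_\ell=\sigma_\ell^2A(q_{\ell-1})$, with the convention $A(q_{-1})=1$.

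The part of $F_\infty$ that is linear in the learning rates is $\sum_{\ell,t}\eta_{\ell,t}K_\ell$. Here $K_\ell$ is the contribution of layer $\ell$ to the limiting neural tangent kernel at $(x,x)$, given by [17]:
$$K_{L+1}=A(q_L),\qquad K_\ell=A(q_{\ell-1})\prod_{j=\ell}^L\sigma_{j+1}^2B(q_j)\quad(\ell\le L).$$
By (7), each product $\eta_{\ell,t}K_\ell$ is invariant under $h\mapsto h\cdot r^\kappa$.

**Step 1: the exponents of $\sigma_0,\dots,\sigma_L$.** Suppose first that $\varphi$ is a monomial of degree $p$. Multiply layer $\ell$ by $r$ and layer $\ell+1$ by $r^{-p}$, and multiply their learning rates by $r^2$ and $r^{-2p}$. This is a symmetry. Symmetries form a vector space, so we may subtract multiples of these for $\ell=0,\dots,L$ in turn. This makes the exponents of $\sigma_0,\dots,\sigma_L$ zero and preserves (7).

Suppose now that $\varphi$ is not a monomial. Then the lowest degree $j$ and the highest degree $p$ of $A$ satisfy $j<p$. Let $q(r)$ be a finite linear combination of real powers of $r$, positive on $(0,\infty)$, such that $A(q(r))=Cr^w$. We claim that $q$ is constant.

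If it is not, then after possibly replacing $r$ by $1/r$, its largest exponent $e_+$ is positive. Letting $r\to\infty$ gives $w=pe_+$. Let $e_-$ be its smallest exponent. Letting $r\to0$ gives $w=pe_-$ if $e_-\le0$, and $w=je_-$ if $e_->0$. Both values are smaller than $pe_+$, which proves the claim.

Invariance of $\eta_{L+1,t}A(q_L)$ and the claim show that $q_L$ is invariant. If $q_\ell$ is invariant and $\ell\ge1$, then $A(q_{\ell-1})=q_\ell/\sigma_\ell^2$ scales as a power of $r$. By the claim, $q_{\ell-1}$ is invariant, and hence so is $\sigma_\ell$. Descending to $q_0=\sigma_0^2$ shows that the exponents of $\sigma_0,\dots,\sigma_L$ vanish.

**Step 2: the remaining exponents.** Let $\zeta$ be the exponent of $\sigma_{L+1}$. By the formulas for $K_\ell$, the exponent of $\eta_{L+1,t}$ is zero, and that of $\eta_{\ell,t}$ is $-2\zeta$ for $\ell\le L$.

Keep only $\eta_{L,1}$ and $\eta_{L+1,2}$ nonzero. After the first step, the last preactivation has the limiting law of $z+cg\varphi'(z)$. Here $z\sim\mathcal N(0,q_L)$ is independent of $g$, and $c=\eta_{L,1}\sigma_{L+1}A(q_{L-1})$. If $f_1$ denotes the limiting output after that step, then
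$$F_\infty=f_1+\eta_{L+1,2}\,(1-f_1)\,\mathbb E\varphi\big(z+cg\varphi'(z)\big)^2.$$
Taking $\eta_{L+1,2}=0$ in (7) shows that $f_1$ is invariant. For small $\eta_{L,1}>0$ we have $f_1\ne1$, so the expectation is invariant under $c\mapsto r^{-\zeta}c$. It is a nonconstant polynomial in $c$, and therefore $\zeta=0$.

Thus $\kappa$ is a symmetry, and $\kappa=0$ if $\varphi$ is not a monomial. ∎

### B.2 Proof of Theorem 5

*Part 1.* Let $Y_n^{(0)}$ be the vector $Y_n$ for the first seed, and set $Y_\infty=0$. By (4) and (5),
$$\|F_N(h)-F_n^{(0)}(h)\|\le\|C_n(h)\|\,\big(\|\psi(Y_N)\|+\|\psi(Y_n^{(0)})\|\big).$$
The same bound holds with $F_\infty$ in place of $F_N$. Lemma 3 in Appendix C now gives part 1, with one $\Xi_n$ that serves for both $N$ and $\infty$.

*Part 2.* With probability tending to one, $\Xi_n\le\lambda_n/2$. On that event, for any fixed $h\in H$,
$$R_\infty(\hat h_n)+\tfrac12\lambda_n\Delta_n(\hat h_n)\le J_n(\hat h_n)\le J_n(h)+n^{-1/2}=R_\infty(h)+O_{\mathbb P}(\lambda_n/\sqrt n).$$
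The last equality follows from (4). Since $R_\infty(\hat h_n)\ge R^*$, both $R_\infty(\hat h_n)-R^*$ and $\frac12\lambda_n\Delta_n(\hat h_n)$ are at most
$$R_\infty(h)-R^*+O_{\mathbb P}(\lambda_n/\sqrt n).$$
On the same event, $|R_N(\hat h_n)-R_\infty(\hat h_n)|\le\lambda_n\Delta_n(\hat h_n)$. Choose $h$ with $R_\infty(h)$ arbitrarily close to $R^*$, or equal to it when the infimum is attained.

*Part 3.* This follows from $R_\infty(\hat h_n)\to R^*$, compactness and the continuity of $R_\infty$. ∎

### B.3 Proof of Theorem 6(a)

By Theorem 5(3), it suffices to show that a near-optimal sublevel set is compact. Rescale the inputs by $d^{-1/2}$, and put
$$\Sigma=\frac1m\sum_ix_ix_i^\top,\qquad g_0=\frac1m\sum_iy_ix_i,\qquad\bar\lambda=\frac{g_0^\top\Sigma g_0}{\|g_0\|^2}.$$
For almost every dataset, $g_0$ and $\Sigma g_0$ are linearly independent. We assume this throughout.

**Step 1: the limiting predictor.** Define
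$$A_\ell=\sqrt{d/n}\,W_\ell\cdots W_0,\qquad b_{L+1}=\sqrt n\,V/\sigma,\qquad b_\ell=W_\ell^\top b_{\ell+1}.$$
The network is $f(x)=\omega^\top x$ with $\omega=\sigma A_L^\top b_{L+1}$. At initialization, $A_\ell^\top A_\ell\to I$, $\|b_\ell\|\to1$ and $\omega\to0$. A gradient step adds $b_{\ell+1}(A_{\ell-1}p)^\top$ to $W_\ell$, where $p=\eta\sigma(g_0-\Sigma\omega)$.

All quantities below are polynomials in the two vectors $p$, with convergent coefficients by Lemmas 1 and 2 and their proofs. We may therefore replace these vectors by their limits $p_0=\eta\sigma g_0$ and $p_1$. By [1, Lemma 1], only the term linear in $p_0$ survives the first step, which gives $\omega_1=L\sigma p_0$ in the limit.

Mark quantities after the first step with a prime. Expanding the product of the updated matrices gives
$$\frac{\omega_2-\omega_1}{\sigma}=\sum_{j\ge1}\ \sum_{\ell_1<\dots<\ell_j}\|b'_{\ell_j+1}\|^2\,\Big(\prod_{i=2}^jp_1^\top u_{\ell_i,\ell_{i-1}}\Big)\,A_{\ell_1-1}'^\top A'_{\ell_1-1}\,p_1,$$
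where $u_{\ell,k}=A_{\ell-1}'^\top W'_{\ell-1}\cdots W'_{k+1}b'_{k+1}$.

The limits of $\|b'_\ell\|^2$, $u_{\ell,k}$ and $A_\ell'^\top A'_\ell$ are $O(d)$-equivariant polynomials in $p_0$. Their coefficients are nonnegative, because Gaussian monomials have nonnegative expectations. With $s=\|p_0\|^2$, these limits therefore have the respective forms
$$\beta(s),\qquad\gamma(s)\,p_0,\qquad\iota(s)I+\delta(s)\,p_0p_0^\top,$$
where the four polynomials have nonnegative coefficients and $\beta(0)=\iota(0)=1$. Consequently, with $r=p_0^\top p_1$, the limit satisfies
$$\omega_2/\sigma=\big(L+r\,E(s,r)\big)\,p_0+B(s,r)\,p_1.$$
The polynomials $B$ and $E$ have nonnegative coefficients and do not depend on the data. We have $B(0,0)=L$. Also $B(s,0)\ge L+s$, since $L\geq2$ and $\|b_L'\|^2\to1+s$.

Set $a=L\eta\sigma^2\bar\lambda$. Then $p_1=\eta\sigma(I-a\Sigma/\bar\lambda)g_0$ and $r=s(1-a)$. Hence $\bar\lambda\,\omega_2=(c_1I-c_2\Sigma/\bar\lambda)g_0$, where
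$$c_2=\frac{a^2B}L,\qquad c_1-c_2=a+\frac{a(1-a)}L\,(sE+B).\tag{8}$$
The change of variables $(\eta,\sigma)\mapsto(a,s)$ is a homeomorphism of $(0,\infty)^2$. The polynomial map $\Psi:(a,s)\mapsto(c_1,c_2)$ does not depend on the data.

**Step 2: the best coefficients are attained.** The loss is a strictly convex quadratic function of $(c_1,c_2)$. Let $c^*$ be its minimizer over $\mathbb R^2$, which corresponds to the second conjugate gradient iterate.

Let $\nu$ be the spectral probability measure of $\Sigma/\bar\lambda$ at $g_0$. It has mean $1$, at least two atoms, and support in $(0,\infty)$. Optimality says that $\pi(\lambda)=1-c_1^*\lambda+c_2^*\lambda^2$ is orthogonal to $1$ and $\lambda$ under $\nu$. So $\pi$ has two roots in the convex hull of the support, and $c_2^*>0$. Moreover,
$$0=\int\pi\,d\nu=\pi(1)+c_2^*\,\mathrm{Var}(\nu),$$
which gives $c_1^*-c_2^*>1$.

For $a\in(0,1)$, the second expression in (8) increases strictly in $s$, from $a(2-a)<1$ to infinity. It therefore equals $c_1^*-c_2^*$ at a unique $s(a)>0$, which depends continuously on $a$. As $a\to1$, we have $s(a)\to\infty$, and hence $c_2\to\infty$. As $a\to0$, (8) gives
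$$c_2\le\frac a{1-a}(c_1^*-c_2^*)\to0.$$
By the intermediate value theorem, $\Psi$ takes the value $c^*$.

**Step 3: compactness.** Let $\mathcal J$ be the set of finite limits of $\Psi$ along sequences that leave every compact subset of $(0,\infty)^2$. Identify this quadrant semialgebraically with $(0,1)^2$. Then $\mathcal J$ is a projection of the frontier of the graph of $\Psi$. By facts (S1) and (S2) in Appendix C, $\dim\mathcal J\le1$. So $\mathcal J$ lies in the zero set of a nonzero polynomial.

The point $c^*$ is a rational function of the dataset, and its range contains an open set. Indeed, two orthogonal inputs, with all other inputs zero, realize any two-atom $\nu$ with mean one and atoms $0<\lambda_-<1<\lambda_+$. For this measure, $\pi(\lambda)=(1-\lambda/\lambda_-)(1-\lambda/\lambda_+)$.

Hence $c^*\notin\mathcal J$ for almost every dataset. For such a dataset, every sufficiently small closed neighborhood of $c^*$ has a compact preimage under $\Psi$. By Step 2, the near-optimal sublevel sets are preimages of this kind. ∎

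### B.4 Proof of Theorem 6(b)

Let $w\sim\mathcal N(0,I_2)$ and $g\sim\mathcal N(0,1)$ be independent, and put
$$u(x)=\frac32\sum_{i=1}^2y_i\,(w^\top x_i)^2\,x_i^\top x.$$
The limiting output is
$$\sigma\,\mathbb E\big[g\,(w^\top x+\eta\sigma g\,u(x))^3\big]=3\eta\sigma^2\,\mathbb E[(w^\top x)^2u(x)]+3\eta^3\sigma^4\,\mathbb E[u(x)^3].$$
Thus $F_\infty=aA+bB$, where $(a,b)=(\eta\sigma^2,\eta^3\sigma^4)$ ranges over $(0,\infty)^2$. The vectors $A,B\in\mathbb R^2$ depend continuously on the data.

Take orthogonal inputs with $\|x_1\|^6=1$ and $\|x_2\|^6=2$, and take $y=(1,1)$. Then $A$ and $B$ are positive multiples of $(1,2)$ and $(1,4)$. With $a^*=A^\top y/\|A\|^2$, we have $y-a^*A=(2/5,-1/5)$. Therefore
$$A,B\text{ are linearly independent},\qquad a^*>0,\qquad(y-a^*A)^\top B<0.$$
These three conditions define an open set of datasets. On this set, the loss is a strictly convex quadratic in $(a,b)$, and its unique minimizer on the closed quadrant is $(a^*,0)$.

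Theorem 5(2) with $N=\infty$ gives $(\hat a_n,\hat b_n)\to(a^*,0)$ in probability. Hence $\hat\eta_n=\hat b_n/\hat a_n^2\to0$ and $\hat\sigma_n^2=\hat a_n/\hat\eta_n\to\infty$. ∎

## C Technical Lemma

We use four standard facts about semialgebraic sets [18, Chapters 2 and 4].

- **(S1)** The image of a semialgebraic set under a semialgebraic map is semialgebraic, and its dimension is no larger.
- **(S2)** If $\mathcal A$ is nonempty and semialgebraic, its frontier $\overline{\mathcal A}\setminus\mathcal A$ is semialgebraic and has strictly smaller dimension.
- **(S3)** If a semialgebraic map has an image of dimension at most $a$ and fibers of dimension at most $b$, its domain has dimension at most $a+b$.
- **(S4)** A semialgebraic subset of $\mathbb R^j$ has dimension less than $j$ if and only if it lies in the zero set of a nonzero polynomial. It then has Lebesgue measure zero.

**Lemma 3 ($k+2$ seeds detect the seed noise).** In the setting of Theorem 5, with the convention $0/0=0$,
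$$\sup_{h\in H}\frac{\|C_n(h)\|}{\Delta_n(h)}=O_{\mathbb P}(1).$$

*Proof.* Write $C_n(h)=C(h,n^{-1/2})$, where $C(h,u)$ is a polynomial in $(h,u)$. By (S1), the set
$$\mathcal A=\Big\{\Big(u,\ \frac{C(h,u)}{\|C(h,u)\|}\Big):h\in H,\ 0<u\le1,\ C(h,u)\ne0\Big\}$$
is semialgebraic of dimension at most $k+1$. If it is empty, there is nothing to prove.

Otherwise, every slice of $\mathcal A$ at fixed $u\in(0,1]$ is nonempty. Let $\Omega=\{C:(0,C)\in\overline{\mathcal A}\}$. This is a nonempty compact set of matrices of norm one, and $\dim\Omega\le k$ by (S2). By compactness of the unit sphere, the slice at $u=n^{-1/2}$ lies within some distance $\delta_n\to0$ of $\Omega$.

For $z_0,\dots,z_{k+1}\in\mathbb R^M$, define the continuous function
$$\Gamma(z_0,\dots,z_{k+1})=\min_{C\in\Omega}\ \max_{1\le j\le k+1}\|C\psi(z_j)-C\psi(z_0)\|.$$
For $C\in\Omega$, the polynomial map $C\psi$ is nonconstant, so its level sets have dimension at most $M-1$. By (S3), the set of tuples $(C,z_0,\dots,z_{k+1})$ with $C\in\Omega$ and all $C\psi(z_j)$ equal has dimension at most
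$$k+M+(k+1)(M-1)=(k+2)M-1.$$
The zero set of $\Gamma$ is the projection of this set to $\mathbb R^{(k+2)M}$. It has measure zero by (S1) and (S4).

Let $Y_n^{(j)}$ be the vector $Y_n$ for seed $j$. By (4), for all $h\in H$,
$$\Delta_n(h)\ge\rho_n\|C_n(h)\|,\qquad\rho_n=\Gamma\big(Y_n^{(0)},\dots,Y_n^{(k+1)}\big)-2\delta_n\max_j\|\psi(Y_n^{(j)})\|.$$
By Lemma 2, $\rho_n$ converges in law to the value of $\Gamma$ at $k+2$ independent nondegenerate Gaussian vectors. This limit is almost surely positive, which proves the lemma. ∎
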